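# Objective-Derivative-Free Methods of Any Order and the Price of Feasible Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a smooth function $f$ whose values are available exactly, but only on a known closed set $\mathcal F\subseteq\mathbb R^n$. For each fixed $p\ge1$ we give a descent method with $O(n^p)$ evaluations per iteration. If $f\in C^p$ and the initial level set is compact, every cluster point is stationary of order $p$, without any constraint qualification. For analytic data the whole sequence converges.

When $D^pf$ is $L$-Lipschitz, we determine the accuracy that feasible sampling can reach at polynomial cost. The target is a point from which no nearby feasible step $s$ lowers $f$ by more than $\kappa L(\delta^{p+1}+\|s\|^{p+1})$, where $\kappa$ exceeds a constant. In the worst case, and for a normalized initial gap, polynomially many evaluations in $n$ suffice if and only if $\kappa=\Omega(n^{p/2})$. Constant $\kappa$ requires exponentially many. The lower bounds hold for randomized methods on a smooth closed curve. Under the MFCQ with $m$ equality constraints of class $C^p$, polynomial cost is attained with $\kappa$ polynomial in $m$ and independent of $n$. For $p=1,2$ one can take $\kappa=O((m+1)^{p/2})$, and this exponent is sharp. Only evaluations of $f$ are counted; the subproblems require global optimization.

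**Key words.** Derivative-free method, unrelaxable constraints, high-order stationarity, evaluation complexity, optimal design.

## 1. Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal F, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is of class $C^p$, $p\geq1$, and $\mathcal F$ is a known nonempty closed set. The main example is

$$\mathcal F=\{x:\ g_i(x)\le0,\ i=1,\dots,l,\quad h_a(x)=0,\ a=1,\dots,m\}. \tag{2}$$

Exact values of $f$ can be obtained at feasible points. Its derivatives, and its values elsewhere, cannot.

Lucidi, Sciandrone and Tseng [21, Proposition 6.2] gave a method for this setting whose cluster points all satisfy the KKT conditions. They assume a compact level set, a continuity property of the linearized cones, and an error bound for the constraints. Their result is of first order and has no rate.

First-order complexity bounds have since been proved for linear constraints [11] and convex constraints [14]. Further feasible methods and models appear in [15, 18, 24]. Direct search reaches second-order points in the unconstrained case [10]. With asymptotically dense sampling it also yields second-order conditions or local minimality, without an evaluation bound [1, 3].

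More is known when derivatives are available. Projected gradient descent accumulates at Bouligand stationary points of any closed set [23]. Cartis, Gould and Toint [7] obtain dimension-free evaluation bounds for optimality of any order on any closed set; see [13] for recent lower bounds. Finite differences transfer such results to our setting when there is room to sample in an open set. Equality constraints and degenerate inequalities may leave no such room.

We treat every closed set and every order $p$, and we measure what the restriction to feasible samples costs.

- Given a compact level set, all cluster points of our method are stationary of order $p$ (Proposition 5.2). Under the error bound alone, this gives the KKT conditions and, for $p\ge2$ and $C^2$ constraints, second-order conditions on the whole critical cone. For analytic data the iterates converge, and the limit is a local minimizer if $p$ is large enough (Proposition 5.3).
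- For Lipschitz $D^pf$, a method of polynomial cost must, in the worst case, lose a factor of order $n^{p/2}$ in accuracy. Our method loses no more (Proposition 6.2).
- Under the Mangasarian–Fromovitz constraint qualification (MFCQ) with $C^p$ constraints, the loss is bounded in terms of $m$ and $p$ only, whatever the curvature or conditioning of the constraints (Proposition 4.2). The exponent of $m$ is sharp for $p=1,2$. For $p\ge3$ we do not determine the best exponent.

Several tools are borrowed. Section 3 rests on optimal designs [16], their sparsification [4, 17], and the device of raising polynomials to a power, as in [5]. Nearly orthogonal vectors are used in [9, 19] to exhibit a similar square-root loss for misspecified linear bandits. Proposition 5.3 follows the usual pattern of Łojasiewicz arguments [2]. To our knowledge, the exact threshold $n^{p/2}$ and the dimension-free construction of Section 4 are new.

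Throughout, $C$ and $c$ denote positive constants depending only on $p$, unless stated otherwise. We write $\mathcal B_\delta(x)$ for the closed Euclidean ball, $\mathcal P_d$ for the polynomials of degree at most $d$, and $N=\dim\mathcal P_p=\binom{n+p}{p}$. Derivatives and homogeneous polynomials (*forms*) carry the operator norm of the associated symmetric multilinear map.

A point $\bar x\in\mathcal F$ is *stationary of order $p$* if

$$f(y)\ge f(\bar x)-o(\|y-\bar x\|^p)\qquad\text{as } y\to\bar x,\ y\in\mathcal F. \tag{3}$$

For a quantitative version, fix $\rho>0$. Given $x\in\mathcal F$ and $0<\delta<\rho$, put

$$S=S(x)=\operatorname{cl}\{y\in\mathcal F:\|y-x\|<\rho\},\qquad w(y)=\delta^{p+1}+\|y-x\|^{p+1},$$

$$\|H\|_S=\max_{y\in S}\frac{|H(y)|}{w(y)},\qquad \chi(x;\delta)=\max_{y\in S}\frac{f(x)-f(y)}{w(y)}.$$

We call $x$ *$(\sigma,\delta)$-stationary* if $\chi(x;\delta)\le\sigma$. Given $x_0\in\mathcal F$, let $\mathcal L=\{x\in\mathcal F:f(x)\le f(x_0)\}$ and $\Delta=f(x_0)-\inf_{\mathcal F}f$. The following assumptions are used where indicated.

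**Assumption A.** The set $\mathcal L$ is compact.

**Assumption L.** The derivative $D^pf$ is $L$-Lipschitz on $\mathcal B_\rho(x)$ for every $x\in\mathcal L$.

Under Assumption L, the degree-$p$ Taylor polynomial at a $(\sigma,\delta)$-stationary point $x\in\mathcal L$ decreases by at most $(2\sigma+L)\delta^{p+1}$ on $\mathcal F\cap\mathcal B_\delta(x)$. This decrease is the optimality measure of [7]. The loss of accuracy mentioned above is the ratio $\kappa=\sigma/L$.

## 2. Stationarity and Multipliers

We first relate (3) to the classical conditions. In this section $\mathcal F$ is given by (2), with each equality written as two inequalities. Let $I(\bar x)$ be the active set and
$$T(\bar x)=\{d:\nabla g_i(\bar x)^Td\le0\ \ \forall i\in I(\bar x)\}.$$
The error bound of [21] reads as follows.

**Assumption C.** For each $\bar x\in\mathcal F$ there is $\eta>0$ with $\operatorname{dist}(x,\mathcal F)\le\eta\sum_i\max\{0,g_i(x)\}$ for all $x$ near $\bar x$.

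For local minimizers the next result is known; see, e.g., [12].

**Proposition 2.1.** *Let $\bar x$ satisfy (3), let the $g_i$ be $C^1$, and let Assumption C hold.*

*(i) We have $\nabla f(\bar x)^Td\ge0$ for all $d\in T(\bar x)$, so $\bar x$ is a KKT point.*

*(ii) Suppose $p\ge2$ and the $g_i$ are $C^2$. For every $d\in T(\bar x)$ with $\nabla f(\bar x)^Td=0$, some KKT multiplier $\lambda$ satisfies $d^T\big(\nabla^2f(\bar x)+\sum_i\lambda_i\nabla^2g_i(\bar x)\big)d\ge0$.*

**Proof.** All derivatives are taken at $\bar x$.

(i) The constraint violation at $\bar x+td$ is $o(t)$. Hence there are feasible points $\bar x+td+o(t)$, and (3) gives the inequality. Farkas' lemma supplies a multiplier.

(ii) Let $I_0=\{i\in I(\bar x):\nabla g_i^Td=0\}$, and consider the linear program
$$\min_z\ \nabla f^Tz+d^T\nabla^2f\,d\quad\text{subject to}\quad\nabla g_i^Tz+d^T\nabla^2g_i\,d\le0,\ \ i\in I_0.$$
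If $z$ is feasible for it, the violation at $\bar x+td+t^2z/2$ is $o(t^2)$. By Assumption C and (3), its objective value is nonnegative. So the optimal value lies in $[0,+\infty]$.

The dual program maximizes the expression in (ii) over the KKT multipliers supported on $I_0$. It is feasible, because $\nabla f^Td=0$ forces every multiplier to be supported on $I_0$. Linear programming duality completes the proof. ∎

## 3. Sample Sets

In place of search directions, we use finite subsets of $S$ chosen without reference to $f$.

**Assumption 1.** Given $(x,\delta)$, the set $Y\subseteq S$ has at most $K$ points, and $|\cdot|_Y$ is a seminorm on the functions on $Y$ such that:

(a) $\|q\|_S\le\Lambda|q|_Y$ for all $q\in\mathcal P_p$;

(b) $|R|_Y\le1$ whenever $D^pR$ is 1-Lipschitz on $\mathcal B_\rho(x)$ and $D^kR(x)=0$ for $0\le k\le p$.

We call such a pair a *sampling rule* of size $K$ and quality $\Lambda$. The rule is *plain* if $|H|_Y=\max_{y\in Y}|H(y)|/w(y)$. For plain rules, (b) follows from Taylor's theorem.

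We use the following result of [4], in the form given in [17, Lemma 11]. If $\mu$ is a probability measure and $V$ is an $r$-dimensional space of bounded measurable functions, then there are points $y_1,\dots,y_{2r}$ with

$$\|H\|_{L^2(\mu)}\le57\Big(\frac1{2r}\sum_j H(y_j)^2\Big)^{1/2}\le 57\max_j|H(y_j)|\qquad\forall H\in V. \tag{4}$$

We also need a regularized form of the Kiefer–Wolfowitz theorem [16]. Its bound does not involve the dimension $D'$.

**Proposition 3.1.** *Let $\varphi:S\to\mathbb R^D$ and $\psi:S\to\mathbb R^{D'}$ be continuous, with $\|\psi\|\le b$ on $S$. There is a finitely supported probability measure $\mu$ on $S$ such that every $H=\xi^T\varphi+\beta^T\psi$ satisfies*
$$\max_SH^2\le(D+b^2)\big(\|\beta\|^2+\|H\|^2_{L^2(\mu)}\big).$$

**Proof.** Decreasing $D$ if necessary, assume that $\varphi(S)$ spans $\mathbb R^D$. Put $v=(\varphi,\psi)$, $A=\int vv^Td\mu$ and $G=A+\operatorname{diag}(0,I)$. As $\mu$ ranges over finitely supported probability measures, $A$ ranges over a compact convex set. Choose $\mu$ to maximize $\det G$; then $G\succ0$. Differentiating $\log\det G$ toward the point mass at $y$ gives
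$$v(y)^TG^{-1}v(y)\le\operatorname{tr}(G^{-1}A)\qquad\forall y\in S.$$

The trace equals $\sum_ie_i^TAe_i$ for any $G$-orthonormal basis $\{e_i\}$. Take a basis whose first $D'$ vectors span the subspace $\{\xi=0\}$. These vectors contribute $\operatorname{tr}((I+A_{22})^{-1}A_{22})\le\operatorname{tr}A_{22}\le b^2$, where $A_{22}=\int\psi\psi^Td\mu$. Each of the other $D$ vectors contributes at most 1, since $A\preceq G$. The Cauchy–Schwarz inequality for $G$ now gives the claim. ∎

**Proposition 3.2.** *Let $\mathcal F$ be any closed set and $k\ge1$ an integer. At every $(x,\delta)$ there is a plain rule with*
$$K=2\binom{n+pk}{pk}\le2\big(e(1+n/k)\big)^{pk},\qquad\Lambda=57\big(e(1+n/k)\big)^{p/2}.$$
*In particular, $k=1$ gives $K=2N$ and $\Lambda\le Cn^{p/2}$.*

**Proof.** Let $V$ be the space of functions $P/w^k$ on $S$ with $P\in\mathcal P_{pk}$. Its dimension is at most $K/2$. Proposition 3.1 with $\psi=0$, followed by (4), gives a set $Y$ of at most $K$ points such that
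$$\max_S|H|\le57\sqrt{K/2}\,\max_Y|H|\qquad\forall H\in V.$$
Apply this to $H=(q/w)^k$ and take $k$th roots. ∎

## 4. Sample Sets under Equality Constraints

We now show that $n$ disappears from $\Lambda$ when the feasible set has small codimension. Let $0\le m\le n$. Call $z\in\mathcal F$ *regular* if $\mathcal F$ contains an $(n-m)$-dimensional $C^p$ submanifold $M_z$ through $z$.

**Assumption E($m$).** The regular points are dense in $\mathcal F$.

Every closed set satisfies E($n$). The set (2) satisfies E($m$) if the $h_a$ are $C^p$, the $g_i$ are $C^1$, and the MFCQ holds at every feasible point. Indeed, $\{h=0\}$ is then locally a manifold. The MFCQ direction is tangent to an arc in it along which all inequalities become strict.

Translating and rescaling, we take $x=0$ and $\delta=1$ in this section. Put $\omega(y)=1+\|y\|$, so that $w\le\omega^{p+1}\le2^pw$. We only use regular points with $\|z\|<\rho$. They are dense in $S$, and for them we may assume $M_z\subseteq S$.

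For such a point $z$, let $H^{[k]}$ denote the form $D^kH(z)[\,\cdot\,]^k/k!$ on $\mathbb R^n$. For $1\le d\le p$ and $H\in C^p$, define
$$[H]_{z,d}=\min\Big\{\max_{0\le k\le d}\frac{\|r^{[k]}\|}{\omega(z)^{p+1-k}}:\ r\in\mathcal P_d,\ \ H-r=o(\|y-z\|^d)\text{ on }M_z\Big\}.$$

Parametrize $M_z$ as a graph $\pi_z$ over its tangent space, with $\pi_z(0)=z$. Then $[H]_{z,d}$ is a norm of the degree-$d$ Taylor polynomial of $H\circ\pi_z$ at 0. In particular, it depends only on feasible values of $H$. If $R$ is as in Assumption 1(b), then $\|D^kR(z)\|\le\|z\|^{p+1-k}$, and therefore

$$[R]_{z,d}\le1. \tag{5}$$

Define $D_p=1$ and, for $d=p,\dots,1$,
$$B_d=1+2^{p+1}\sum_{e=d+1}^pD_eB_e,\qquad D_{d-1}=D_d\Big(1+pm+p\sum_{e=d}^pD_e\Big).$$
Downward induction gives $D_d\le C(m+1)^{2^{p-1-d}}$ for $0\le d<p$, and $B_d\le C(m+1)^{2^{p-1-d}-1}$ for $1\le d<p$. Consequently

$$B_1\sqrt{D_0+4D_1^2}\le C(m+1)^{a_p},\qquad\text{where } a_1=\tfrac12,\quad a_p=2^{p-1}-1\ \ (p\ge2). \tag{6}$$

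The next proposition shows that a few of these seminorms determine a polynomial on $S$, up to bounded terms and $D_0$ free scalars.

**Proposition 4.1.** *Under Assumption E($m$) there are polynomials $v_1,\dots,v_{D_0}$ and a finite family of regular points $z_i$, integers $d_i\in\{1,\dots,p\}$ and polynomials $u_i$ such that:*

*(i) at most $D_d$ indices have $d_i=d$, and $|u_i|\le2\omega^{p+1-d_i}$ on $S$;*

*(ii) every $q\in\mathcal P_p$ with $[q]_{z_i,d_i}\le1$ for all $i$ can be written as*
$$q=\sum_iu_ir_i+\sum_bv_b\ell_b\quad\text{on }S, \tag{7}$$
*where $r_i$ is a form of degree $d_i$ with $\|r_i\|\le B_{d_i}$, and the $\ell_b$ are constants.*

**Proof.** We prove, for $d=p,\dots,0$, the variant of the statement in which all $d_i$ exceed $d$, there are at most $D_d$ polynomials $v_b$, and $\ell_b\in\mathcal P_d$. The case $d=0$ is the proposition. For $d=p$, take no indices $i$, $v_1=1$ and $\ell_1=q$. Assume the variant for some $d\ge1$.

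*Choice of points.* Replace the $v_b$ by a basis $v_1,\dots,v_D$ of their span as functions on $S$, so that $D\le D_d$. Choose regular points $y_1,\dots,y_D$ at which
$$\big|\det\big(v_b(y_j)/\omega(y_j)^{p+1-d}\big)\big|$$
is at least half its maximum over $S^D$. After a change of basis, Cramer's rule gives

$$v_b(y_j)=0\ \ (b\ne j),\qquad v_j(y_j)=\omega(y_j)^{p+1-d},\qquad|v_b|\le2\omega^{p+1-d}\ \text{ on }S. \tag{8}$$

These operations preserve the form of (7). The new members of the family will be $(y_j,d,v_j)$, $j=1,\dots,D$. Below, sums over $i$ run over the old members.

*Lowering the degree.* Fix $j$ and put $z=y_j$. Suppose that $q$ also satisfies $[q]_{z,d}\le1$, and let $r$ attain this minimum. By (7), the polynomial
$$H=r-\sum_iu_ir_i-\sum_bv_b\ell_b$$
is $o(\|y-z\|^d)$ on $M_z$.

Take $C^p$ coordinates $(t,\eta_1,\dots,\eta_m)$ centered at $z$ in which $M_z=\{\eta=0\}$. In these coordinates, each monomial of the degree-$d$ Taylor polynomial of $H$ contains some $\eta_a$. Hence $H=\sum_a\eta_aH_a+o(\|y-z\|^d)$ near $z$, with $H_a\in C^p$. Since $\eta_a(z)=0$,
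$$H^{[d]}=\sum_{a=1}^m\sum_{k=1}^d\eta_a^{[k]}H_a^{[d-k]}.$$
Expanding the left side by the product rule and using (8), we obtain an identity between forms on $\mathbb R^n$:

$$\omega(z)^{p+1-d}\big(\ell_j^{[d]}-\tilde r_j\big)=-\sum_{k=1}^d\Big(\sum_a\eta_a^{[k]}H_a^{[d-k]}+\sum_iu_i^{[k]}r_i^{[d-k]}+\sum_bv_b^{[k]}\ell_b^{[d-k]}\Big), \tag{9}$$

where
$$\tilde r_j=\omega(z)^{d-p-1}\Big(r^{[d]}-\sum_iu_i(z)\,r_i^{[d]}\Big).$$
We have $\|r^{[d]}\|\le\omega(z)^{p+1-d}$ and $\|r_i^{[d]}\|\le2^p\|r_i\|\,\omega(z)^{d_i-d}$. Together with (i), this gives $\|\tilde r_j\|\le B_d$.

Because $\ell_j\in\mathcal P_d$, the form $\ell_j^{[d]}$ is its homogeneous part of degree $d$. Thus $\ell_j-\ell_j^{[d]}\in\mathcal P_{d-1}$. By (9), $\ell_j-\tilde r_j$ is therefore a combination, with coefficients in $\mathcal P_{d-1}$, of the polynomials
$$1,\quad\eta_a^{[k]},\quad u_i^{[k]},\quad v_b^{[k]}\qquad(1\le k\le d).$$
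These do not depend on $q$, and there are at most $1+pm+p\sum_{e\ge d}D_e$ of them.

Substitute these expressions into (7) for $j=1,\dots,D$. The terms $v_j\tilde r_j$ join the first sum, and (8) gives (i) for them. What remains is a sum of at most $D_{d-1}$ fixed polynomials times elements of $\mathcal P_{d-1}$. This is the variant for $d-1$. ∎

**Proposition 4.2.** *Under Assumption E($m$), at every $(x,\delta)$ there is a sampling rule with*
$$\Lambda\le C(m+1)^{a_p},\qquad K\le C\big(n^p+(m+1)^{a_p}n^{p-1}\big).$$
*For $p=1,2$ this gives $\Lambda\le C(m+1)^{p/2}$ and $K\le Cn^p$.*

**Proof.** With the polynomials of Proposition 4.1, put
$$\varphi(y)=\Big(\frac{v_b(y)}{\omega(y)^{p+1}}\Big)_b,\qquad\psi(y)=\sqrt{D_1}\,\Big(\frac{u_i(y)\,y}{\omega(y)^{p+1}}\Big)_{i:\,d_i=1}.$$
Then $\|\psi\|\le2D_1$ on $S$. Take $\mu$ from Proposition 3.1. Applying (4) to the space $\{q/w:q\in\mathcal P_p\}$ gives a set $Y_0\subseteq S$ of at most $2N$ points. Define
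$$|H|_*=\max\Big\{\max_{Y_0}|H|/w,\ \max_i\,[H]_{z_i,d_i}\Big\}.$$

Let $q\in\mathcal P_p$ satisfy $|q|_*\le1$, and put $q_1=\sum_{d_i\ge2}u_ir_i$ in (7). Then $|q_1|\le B_1\omega^{p+1}$ on $S$. The function $H=(q-q_1)/\omega^{p+1}$ has the form $\xi^T\varphi+\beta^T\psi$ with $\|\beta\|\le B_1$. By (4), $\|H\|_{L^2(\mu)}\le57+B_1$. Hence
$$\max_S|H|\le\sqrt{D_0+4D_1^2}\,(57+2B_1).$$
By (6) and homogeneity,

$$\|q\|_S\le\Lambda_0|q|_*\quad\forall q\in\mathcal P_p,\qquad\text{with }\Lambda_0=C(m+1)^{a_p}. \tag{10}$$

It remains to replace derivatives along $M_{z_i}$ by finite differences. In the tangent space at $z_i$, fix a set $W_i$ of $\binom{n-m+d_i}{d_i}$ points that is unisolvent for degree $d_i$. Let $J_iH$ be the degree-$d_i$ Taylor polynomial of $H\circ\pi_{z_i}$ at 0. Let $J_i^\tau H$ be the interpolant of the same function and degree on $\tau W_i$.

The difference $J_i^\tau H-J_iH$ interpolates values of size $o(\tau^{d_i})$, so it tends to 0 with $\tau$. The convergence is uniform over each of two families:

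- the functions $R$ of Assumption 1(b), because the derivatives of $R\circ\pi_{z_i}$ up to order $p$ are equicontinuous;
- the polynomials $q\in\mathcal P_p$ with $\|q\|_S\le1$, because $J_i^\tau-J_i$ is linear and depends only on the restriction to $S$, and these restrictions form a finite-dimensional space.

Define $|\cdot|_\tau$ like $|\cdot|_*$, with $J_i^\tau$ in place of $J_i$. For small $\tau$, (5) and the uniform convergence give
$$|R|_\tau\le2,\qquad|q|_*\le|q|_\tau+\|q\|_S/(2\Lambda_0).$$
Take $Y=Y_0\cup\bigcup_i\pi_{z_i}(\tau W_i)$ and $|\cdot|_Y=|\cdot|_\tau/2$. Then (b) holds, and (10) gives (a) with $\Lambda=4\Lambda_0$. Finally, $Y$ has at most $2N+\sum_{d=1}^pD_d\binom{n+d}{d}$ points, which yields the bound on $K$. ∎

## 5. Feasible Descent Method

The method makes two trials per iteration. The first uses a radius that is halved after each failure, as in direct search. The second revisits every dyadic radius periodically, which lets us treat all cluster points. Throughout this section the sampling rules have a common size $K$ and quality $\Lambda$, and we put $\bar\Lambda=4\Lambda+2$.

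**Algorithm 1**

**Parameters.** $x_0\in\mathcal F$, $0<\delta_0<\rho$, $\gamma>0$.

**Step 0.** Set $k=0$.

**Step 1.** *(Adaptive radius)* Set $z_k=\mathrm{Trial}(x_k,\delta_k)$. Set $\delta_{k+1}=\delta_k$ if the trial succeeds, and $\delta_{k+1}=\delta_k/2$ otherwise.

**Step 2.** *(Periodic radius)* Let $2^i$ be the largest power of 2 dividing $k+1$. Set $x_{k+1}=\mathrm{Trial}(z_k,2^{-i}\delta_0)$.

**Step 3.** Increase $k$ by one and return to Step 1.

**Trial$(x,\delta)$**

**Step 1.** *(Model)* Choose a sampling rule at $(x,\delta)$ and evaluate $f$ on $Y$. Let $\hat q$ minimize $|f-q|_Y$ over $q\in\mathcal P_p$.

**Step 2.** *(Candidate)* Let $\hat y$ maximize $(f(x)-\hat q(y))/w(y)$ over $y\in S(x)$. Compute $\varrho=(f(x)-f(\hat y))/w(\hat y)$.

**Step 3.** *(Sufficient decrease)* If $\varrho\ge\gamma$, declare success and return $x^+=\hat y$. Otherwise return $x^+=x$.

**Note 1.** An iteration uses at most $2K+2$ evaluations, all feasible. By Proposition 3.2 with $k=1$, $4N+2$ evaluations suffice on any closed set. The method does not need to know $L$.

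**Note 2.** Finding $Y$ and $\hat y$ requires global optimization of known functions. This can be much harder than the projections in [21]. As in [7], we count only evaluations of $f$. For $p\ge2$ some intractability is inherent, since verifying (3) for a quadratic on the orthant is co-NP-hard [22].

**Proposition 5.1.** *Consider a trial at $x\in\mathcal L$. Let $R$ be $f$ minus its degree-$p$ Taylor polynomial at $x$. Then $\chi(x;\delta)\le\varrho+\bar\Lambda L$ under Assumption L, and $\chi(x;\delta)\le\varrho+\bar\Lambda\|R\|_S$ if the rule is plain.*

**Proof.** Put $E=\|f-\hat q\|_S$. For $y\in S$, the choice of $\hat y$ gives
$$\frac{f(x)-f(y)}{w(y)}\le\frac{f(x)-\hat q(\hat y)}{w(\hat y)}+E\le\varrho+2E.$$
Since $f-R\in\mathcal P_p$, we have $|f-\hat q|_Y\le|R|_Y$, and so $|f-R-\hat q|_Y\le2|R|_Y$. Assumption 1(a) then yields $E\le\|R\|_S+2\Lambda|R|_Y$. Under Assumption L, both $\|R\|_S$ and $|R|_Y$ are at most $L$. For a plain rule, $|R|_Y\le\|R\|_S$. ∎

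**Proposition 5.2.** *Let Assumption A hold. Suppose that the rules are plain or that Assumption L holds. Then $\{x_k\}$ is bounded and each of its cluster points is stationary of order $p$.*

**Proof.** All iterates lie in $\mathcal L$, and their objective values decrease to a finite limit. Each trial satisfies $f(x)-f(x^+)\ge\gamma\|x^+-x\|^{p+1}$. Hence both the decreases and the steps tend to zero.

Fix $\eta>0$. Since $D^pf$ is bounded and uniformly continuous on compact sets, there is $L_\eta$ with
$$|R(y)|\le\eta\|y-x\|^p+L_\eta\|y-x\|^{p+1}\qquad\forall x\in\mathcal L,\ y\in\mathcal B_\rho(x).$$
Thus $\|R\|_S\le\eta/\delta+L_\eta$. If Assumption L holds, take $L_\eta\ge L$. In either case, Proposition 5.1 shows that every trial satisfies

$$\chi(x;\delta)\le\max\Big\{\gamma,\frac{f(x)-f(x^+)}{\delta^{p+1}}\Big\}+\bar\Lambda\Big(\frac\eta\delta+L_\eta\Big). \tag{11}$$

Let $\bar x$ be a cluster point, and let $y\in\mathcal F$ with $t=\|y-\bar x\|\in(0,\delta_0]$. Choose $i$ such that $\delta=2^{-i}\delta_0\in[t,2t)$. Step 2 of the algorithm uses this radius once in every $2^{i+1}$ consecutive iterations. Since the steps tend to zero, there is a sequence of trials with radius $\delta$ whose base points $x$ tend to $\bar x$. Eventually $y\in S(x)$. Passing to the limit in (11) gives
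$$f(\bar x)-f(y)\le2\delta^{p+1}\big(\gamma+\bar\Lambda\eta/\delta+\bar\Lambda L_\eta\big)\le2^{p+1}\bar\Lambda\eta\,t^p+2^{p+2}(\gamma+\bar\Lambda L_\eta)\,t^{p+1}.$$
Letting $t\to0$ and then $\eta\to0$ proves (3). ∎

For analytic data we can say more.

**Proposition 5.3.** *Let $\mathcal F$ be given by (2), let $f$, $g_i$ and $h_a$ be real analytic, and let Assumption A hold. Then $\{x_k\}$ converges. There is $p_0$, depending only on the problem and $x_0$, such that the limit is a local minimizer whenever $p\ge p_0$.*

**Proof.** In this proof constants may depend on the problem and the run. Assumption L holds for some $L$. Let $f_*=\lim f(x_k)$, and let $\Phi$ equal $f$ on $\mathcal F$ and $+\infty$ elsewhere.

The function $\Phi$ is subanalytic and continuous on its closed domain. By [6, Theorem 3.1], near each critical point $a$ it satisfies $\operatorname{dist}(0,\partial\Phi(z))\ge c|\Phi(z)-\Phi(a)|^\theta$ when $\Phi(z)\neq\Phi(a)$, for some $\theta\in[0,1)$. Here $\partial$ is the limiting subdifferential. Near a noncritical point the inequality is immediate. By compactness, there are $c,\eta>0$ and $\theta\in[0,1)$ with

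$$\operatorname{dist}(0,\partial\Phi(z))\ge c\,(f(z)-f_*)^\theta\qquad\text{if }z\in\mathcal L,\ \ 0<f(z)-f_*<\eta. \tag{12}$$

Consider a successful trial with $e=f(x)-f_*<\eta$. Put $e_+=f(x^+)-f_*$, $s=\|x^+-x\|$ and
$$G=G(x,\delta)=f(x)-\min_{\mathcal F\cap\mathcal B_\delta(x)}f.$$
Since $\varrho\ge\gamma$, Proposition 5.1 gives $G/(2\delta^{p+1})\le\chi(x;\delta)\le(1+\bar\Lambda L/\gamma)\varrho$. Therefore

$$e-e_+=\varrho\,w(x^+)\ge c\,G\max\{1,s/\delta\}. \tag{13}$$

If $G\ge e/2$, then $e_+\le(1-c/2)e$. Together with $\gamma s^{p+1}\le e$, this yields $s\le C\big(e^{1/(p+1)}-e_+^{1/(p+1)}\big)$.

If $G<e/2$, let $z$ minimize $f+(2G/\delta)\|\cdot-x\|$ on $\mathcal F\cap\mathcal B_\delta(x)$, taking $z=x$ when $G=0$. Then $\|z-x\|\le\delta/2$ and $e/2<f(z)-f_*\le e$. By the sum rule, $\operatorname{dist}(0,\partial\Phi(z))\le2G/\delta$. Now (12) and (13) give $e-e_+\ge c\,s\,e^\theta$. By concavity, $s\le C(e^{1-\theta}-e_+^{1-\theta})$.

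The sum of the two bounds on $s$ telescopes. So the steps are summable and $\{x_k\}$ converges to some $\bar x$.

Finally, $G$ is globally subanalytic on $\mathcal L\times(0,1]$. By [8, 5.2], such a function has finitely many exponents $\alpha_j$ with the following property. For each $x$, either $G(x,\delta)=0$ for all small $\delta$, or $G(x,\delta)/\delta^{\alpha_j}$ has a finite nonzero limit as $\delta\to0$ for some $j$. Proposition 5.2 gives $G(\bar x,\delta)=o(\delta^p)$. For $p\ge\max_j\alpha_j$ only the first alternative is possible, and $\bar x$ is a local minimizer. ∎

**Proposition 5.4.** *Let Assumption L hold, let $\Delta<\infty$, and let $0<\delta\le\delta_0$. Let $k$ be the first iteration whose Step 1 fails with $\delta_k\le\delta$. Then $x_k$ is $(\gamma+\bar\Lambda L,\delta)$-stationary, and*
$$k\le\frac{2^{p+1}\Delta}{\gamma\delta^{p+1}}+\lceil\log_2(\delta_0/\delta)\rceil.$$
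*In particular, if $\sigma\ge2\bar\Lambda L$, the choice $\gamma=\sigma/2$, $\delta_0=\delta$ finds a $(\sigma,\delta)$-stationary point within*
$$C(K+1)\Big(1+\frac{\Delta}{\sigma\delta^{p+1}}\Big) \tag{14}$$
*evaluations.*

**Proof.** Up to that iteration, all radii in Step 1 exceed $\delta/2$. Each success in Step 1 therefore lowers $f$ by at least $\gamma(\delta/2)^{p+1}$. There are at most $\lceil\log_2(\delta_0/\delta)\rceil$ earlier failures. This bounds $k$. By Proposition 5.1, $\chi(x_k;\delta)\le\chi(x_k;\delta_k)\le\gamma+\bar\Lambda L$. ∎

## 6. The Price of Feasible Sampling

We now compare Algorithm 1 with all methods that evaluate $f$ only on $\mathcal F$. Such a method may be randomized, knows $\mathcal F$ and all parameters, and has unlimited computing power.

Let $Q(n,m,\kappa)$ be the least evaluation budget with the following property. For every $\mathcal F\subseteq\mathbb R^n$ satisfying E($m$), and all $x_0\in\mathcal F$, $L>0$ and $0<\delta<\rho$, some method within this budget returns a $(\kappa L,\delta)$-stationary point with probability at least $1/2$ whenever

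$$D^pf\text{ is }L\text{-Lipschitz on }\mathbb R^n\quad\text{and}\quad\Delta\le4\kappa L\delta^{p+1}. \tag{15}$$

Thus $Q(n,n,\kappa)$ refers to all closed sets. For larger gaps, our upper bounds grow at most linearly in $\Delta$, by (14).

**Proposition 6.1.** *Let $3\le m\le n-1$ and $\kappa\ge1$. Put $d=m+1$ and $t=c\sqrt d\,\kappa^{-1/p}$, with $c$ sufficiently small. Then*
$$Q(n,m,\kappa)\ge\tfrac1{14}\max\big\{e^{t^2/4},\,(d/4)^{t/2}\big\}-2.$$
*The bound holds already for a compact connected set (2) with $C^\infty$ constraints whose active gradients are everywhere linearly independent. For $m=n-1$, this set is a closed curve.*

**Proof.** By rescaling, take $\delta=2$. Put $\theta=c\kappa^{-1/p}$ with $c\le1/100$, so that $t=\theta\sqrt d$.

*Nearly orthogonal vectors.* We need many unit vectors $u_1,\dots,u_J\in\mathbb R^d$ with $|u_i^Tu_j|\le\theta$ for $i\ne j$. Two standard constructions are available.

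First, two independent normalized sign vectors violate the inequality with probability at most $2e^{-t^2/2}$, by Hoeffding's inequality. A union bound allows $J=\lfloor e^{t^2/4}\rfloor$.

Second, take a prime $r\in(d/4,d/2]$ and put $k=1+\lfloor\theta\sqrt r\rfloor<r$. To each polynomial $P$ over $\mathbb F_r$ of degree at most $k$ with $P(0)=0$, assign the unit vector
$$r^{-1/2}\big(e^{2\pi\mathrm iP(s)/r}\big)_{s\in\mathbb F_r}\in\mathbb C^r\cong\mathbb R^{2r}\subseteq\mathbb R^d.$$
Weil's bound [20, Theorem 5.38] states that $|\sum_se^{2\pi\mathrm iP(s)/r}|\le(k-1)\sqrt r$ for nonconstant $P$ of degree at most $k<r$. So the inner products are at most $\theta$ in absolute value, and $J=r^k\ge(d/4)^{t/2}$.

Use the larger family. We may assume $J\ge28$, since otherwise the claim is trivial. Indices, and distances between them, are taken modulo $J$.

*The feasible set.* Any six of the $u_i$ are linearly independent, so the closed polygon $u_1u_2\cdots u_Ju_1$ is simple. Round its corner at $u_i$ inside the triangle $\operatorname{conv}\{u_{i-1},u_i,u_{i+1}\}$ and within distance $1/(10p)$ of $u_i$. This gives a smooth embedded closed curve $\Gamma$ in the unit ball.

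The normal bundle of $\Gamma$ is trivial, being an orientable bundle over a circle. Hence, in a tubular neighborhood, $\Gamma$ is the zero set of $m$ smooth functions with independent gradients. Extend these functions from a smaller tube by a cutoff. Add one smooth inequality that is strict on $\Gamma$ and violated outside that tube. Let $\mathcal F$ be the product of $\Gamma$ with the closed unit ball of $\mathbb R^{n-d}$. It has the stated properties and satisfies E($m$). Our objectives will depend only on the first factor.

*A partition of unity.* Let $b_i(y)=b(\|y-u_i\|^2)\in[0,1]$, where $b$ is a fixed smooth function such that $b_i=1$ on $\mathcal B_{0.8}(u_i)$ and $b_i=0$ outside $\mathcal B_{0.9}(u_i)$. The mean squared distance from any point to $s$ of the $u_i$ is at least $1-1/s-\theta$. So no point lies in more than five of the balls $\mathcal B_{0.9}(u_i)$.

Fix a smooth function $\nu\ge1/2$ with $\nu(s)=s$ for $s\ge1$, and put $\zeta_i=b_i/\nu(\sum_jb_j)$. The derivatives of $\zeta_i$ up to order $p+1$ are bounded by $C$. Every point of $\Gamma$ is within $0.8$ of a vertex, so $\sum_i\zeta_i=1$ on $\Gamma$.

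*The objectives.* Let $\Pi_i$ be the orthogonal projector onto the span of $u_{i-2},\dots,u_{i+2}$. With $A=2^{p+3}\kappa L$, define
$$f_j(y)=-A(u_j^Ty)^p+A\sum_{i:\,|i-j|>2}\zeta_i(y)\,(u_j^T\Pi_iy)^p.$$
The first term has zero derivative of order $p+1$. In the sum, $\|\Pi_iu_j\|\le\sqrt5\,\theta/\sqrt{1-4\theta}\le3\theta$, and $\|y\|\le2$ on the support of $\zeta_i$. At most five supports contain any given point. Thus $\|D^{p+1}f_j\|\le CA\theta^p\le L$ if $c$ is small enough.

Each $y\in\Gamma$ is a convex combination of three consecutive vertices $u_{s-1},u_s,u_{s+1}$. For every other vertex, $\|y-u_i\|\ge1-u_i^Ty\ge0.99$. Hence $\zeta_i(y)\ne0$ implies $|i-s|\le1$, and then $\Pi_iy=y$. It follows that
$$f_j(y)=-A(u_j^Ty)^p\sum_{i:\,|i-j|\le2}\zeta_i(y)\qquad\forall y\in\Gamma.$$

This formula has three consequences. At any feasible point, at most seven of the $f_j$ are nonzero. We have $f_j\ge-A$ on $\mathcal F$. On the rounded corner at $u_j$, we have $f_j\le-0.9A$.

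Since $\Gamma$ has diameter at most $2=\delta$, every feasible $x$ with $f_j(x)=0$ satisfies

$$\chi(x;\delta)\ge0.9A/2^{p+2}>\kappa L. \tag{16}$$

*Counting evaluations.* Fix $x_0\in\mathcal F$. At least $J-7$ indices have $f_j(x_0)=0$, and these $f_j$ satisfy (15). Draw $j$ uniformly among them.

Fix the random choices of a method with budget $Q$ and run it on $f\equiv0$. For all but $7(Q+1)$ indices, $f_j$ vanishes at every queried point and at the output. For such an index, the run on $f_j$ is identical, and its output fails by (16). Averaging over the random choices, success probability $1/2$ requires $7(Q+1)\ge(J-7)/2$. This gives the stated bound. ∎

Combining the upper and lower bounds gives our main complexity result.

**Proposition 6.2.** *Fix $p\ge1$. There is $\kappa_0\ge2$, depending only on $p$, such that the following hold for $n\ge4$.*

*(i) If $\kappa_0\le\kappa\le n^{p/2}$, then*
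$$c\,n\kappa^{-2/p}-C\le\log\big(Q(n,n,\kappa)+2\big)\le C\,n\kappa^{-2/p}\log\kappa.$$

*(ii) For a sequence $\kappa_n\ge\kappa_0$, the number $Q(n,n,\kappa_n)$ is bounded by a polynomial in $n$ if and only if $\inf_n\kappa_n/n^{p/2}>0$.*

*(iii) If $\kappa\ge\kappa_0(m+1)^{a_p}$, then $Q(n,m,\kappa)\le C\big(n^p+(m+1)^{a_p}n^{p-1}\big)$. In particular, for $p=1,2$ and $\kappa\ge\kappa_0(m+1)^{p/2}$, we have $Q(n,m,\kappa)\le Cn^p$.*

*(iv) If $n^\alpha\le m_n\le n$ for some $\alpha>0$, and $1\le\kappa_n=o(m_n^{p/2})$, then $Q(n,m_n,\kappa_n)$ is not bounded by any polynomial in $n$.*

*All the upper bounds are attained by the deterministic Algorithm 1.*

**Proof.** For the rules of Proposition 3.2, we have $2\bar\Lambda\le C_1(1+n/k)^{p/2}$, where $C_1\ge2$ depends only on $p$. If $\kappa\ge2^{p/2}C_1$, the choice
$$k=\big\lceil2n(C_1/\kappa)^{2/p}\big\rceil$$
gives $1+n/k\le(\kappa/C_1)^{2/p}$. Hence $2\bar\Lambda\le\kappa$ and $\log K\le Ck\log\kappa$. Now (14) proves the upper bound in (i). If $\inf_n\kappa_n/n^{p/2}>0$, then $k$ is bounded and $K\le2(n+1)^{pk}$. This proves sufficiency in (ii).

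Part (iii) follows from Proposition 4.2 and (14).

For the lower bounds, note that E($n-1$) implies E($n$), and apply Proposition 6.1 with $\min\{m,n-1\}$ equalities. The term $e^{t^2/4}$ gives the lower bound in (i). If $\inf_n\kappa_n/n^{p/2}=0$, or in the situation of (iv), then $t\to\infty$ along a subsequence, while $d$ is at least a fixed power of $n$. The term $(d/4)^{t/2}$ then outgrows every polynomial. ∎

**Note 3.** The obstruction comes from the feasibility of the samples. If $f$ may be evaluated anywhere, use the rule that Proposition 4.2 gives for $\mathbb R^n$ with $m=0$, which amounts to finite differences. The resulting model is accurate on all of $\mathcal B_\rho(x)$. So (14) holds on every closed set with $K=O(n^p)$ and constant $\kappa$. By Proposition 6.1, the same accuracy can require $e^{cn}$ feasible evaluations on a smooth closed curve.
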